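\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TVD}{\mathrm{TVD}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{Pseudorandomness of Sticky and Expander Walks\\ for Weighted Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anand and Umans study the number of zeros seen by the $p$-state sticky random walk with second eigenvalue $\lambda\le0.27$, and bound its total variation distance (TVD) from the binomial law by $O(\lambda)$. We replace this count by an arbitrary sum $\sum_i g_i(X_i)$ along the stationary walk, where the functions $g_i$ may change at every step and take values in $\{0,\dots,W\}^k$. Put $L=k(4+\ln(kW))$. For all $p\ge2$, $k,W\ge1$ and $\lambda\in[0,1]$, we show that the worst TVD from the corresponding sum of independent terms, over all lengths and all $g_i$, is
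\[
\Theta\Big(\min\Big\{1,\ \lambda\sqrt{pL/\ln p},\ \lambda L/\ln L\Big\}\Big).
\]
We also solve the same problem for general $\lambda$-expanders with a balanced labeling by $p$ symbols, provided that $k=1$ or $p\le W+1$. There the worst TVD is $\Theta(\min\{1,\lambda\sqrt{qL/\ln q}\})$, where $q=\min\{p,W+1\}$. All implied constants are absolute. The upper bounds come from inequalities that hold for sums in every abelian group. They control the TVD through how much a sum of \emph{independent} terms reveals about its summands.
\end{abstract}

\section{Introduction}

An expander is a regular graph whose random walk matrix is within $\lambda$, in operator norm, of that of the complete graph. A walk on a sparse expander uses few random bits per step, so it is a standard substitute for independent sampling. This raises the question of which tests can tell the two apart, and with what advantage.

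Ta-Shma's codes \cite{TS17} rely on the fact that expander walks fool parity. Guruswami and Kumar \cite{GK21} proposed the two-state sticky walk as a model case and showed that it fools all symmetric functions with error $O(\lambda)$. General expanders with binary labels were treated in \cite{CPT21,CMP22,GV22}, and Golowich \cite{Gol23} refined these results to a Berry--Esseen theorem. For $p$ labels, Golowich and Vadhan \cite{GV22} obtained the error $\lambda p^{O(p)}$ in the balanced case, which Jeronimo, Mittal and Roy \cite{JMR25} reduced to $O(\lambda p)$. Our starting point is the main theorem of Anand and Umans.

\medskip
\noindent\emph{Counting zeros on the sticky walk (\cite{AU23}).} For $\lambda\le0.27$, the number of zeros seen by the $p$-state sticky walk of length $n$ is within TVD $O(\lambda)$ of $\mathrm{Bin}(n,1/p)$, uniformly in $n$ and $p$.\footnote{For us $\lambda$ is always the second eigenvalue, as in the computations of \cite[Section 4]{AU23}. The definition in \cite[Section 3]{AU23} uses a parameter that is $p$ times smaller. No bound uniform in $p$ can hold for that parameter, since the walk never moves when it equals $1/p$.}
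\medskip

This estimate also follows from the bound in \cite{GV22} for binary labelings of arbitrary bias. These results on symmetric functions give every time step the same weight. They do not cover the law of a weighted sum $\sum_iw_iX_i$, or the joint law of the numbers of zeros in $k$ overlapping sets of times. The closest result we know for such statistics is the theorem of \cite{GV22} that expander walks fool permutation branching programs with error $O(\lambda)$ in $\ell_2$. It gives TVD $O(\lambda\sqrt M)$ for a sum in a group of order $M$. For a sum of $n$ terms in $\{0,\dots,W\}$ it therefore gives $O(\lambda\sqrt{nW})$, which grows with the length.

In this paper we find the correct order of the error. Consider sums $\sum_ig_i(X_i)$ with terms in $\{0,\dots,W\}^k$, and put $L=k(4+\ln(kW))$. Theorems~\ref{thm:upper} and~\ref{thm:sticky} show that for the $p$-state sticky walk the worst TVD, over all lengths and all such sums, is
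\begin{equation}\label{eq:main}
\Theta\left(\min\left\{1,\ \lambda\sqrt{\frac{pL}{\ln p}},\ \frac{\lambda L}{\ln L}\right\}\right)
\end{equation}
for all $p\ge2$, $k,W\ge1$ and $\lambda\in[0,1]$. The case $k=W=1$ contains the theorem of \cite{AU23}, and the last term shows that its uniformity in $p$ persists for all weights. For large $W$ and $k$, and until the error reaches a constant, \eqref{eq:main} gives the following worst-case orders:
\begin{itemize}
\item $\lambda\sqrt{\ln W}$ for one weighted sum on two states;
\item $\lambda\ln W/\ln\ln W$ for one weighted sum on the worst number of states;
\item $\lambda\sqrt{k\ln k}$ for the numbers of zeros in $k$ sets of times, on two states.
\end{itemize}
The middle term of \eqref{eq:main} is an upper bound for every $\lambda$-expander with a balanced labeling by $p$ symbols. Theorem~\ref{thm:expander} determines the worst case over these expanders when $k=1$ or $p\le W+1$. For $k=1$ and $p>W$ it is $\Theta(\min\{1,\lambda\sqrt W\})$, so there the dependence on $W$ is exponentially worse than for the sticky walk. The upper bounds follow from Theorem~\ref{thm:general}, which applies to any sum in any abelian group.

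We do not use Krawtchouk polynomials. As in \cite{TS17,CPT21}, we split each step into a uniform step and an error term. The walk density then becomes a sum over families of time intervals. Two random colorings, an idea taken from color-coding \cite{AYZ95}, reduce the whole expansion to its terms with one interval. Expansions of convolution products of this kind are familiar from Kerstan's method; see \cite{Roo10}. We bound the one-interval terms with Bessel's inequality and with entropy, using the latter as in the proof of Chang's inequality in \cite{IMR14}.

\section{Preliminaries: Notation and Conventions}

Let $V$ be a finite set. Inner products and norms of functions on $V$ refer to the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. Throughout, $U_1,\dots,U_n$ are independent and uniform on $V$. Entropy $\Ent$ and mutual information $\MI$ use natural logarithms, and TVD is half the $\ell_1$ distance. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

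\begin{definition}[Expander walk]
Let $J$ be the $V\times V$ matrix with all entries $1/|V|$. A \emph{$\lambda$-expander} is a doubly stochastic matrix $G$ with $\|G-J\|_{2\to2}\le\lambda$. A \emph{$\lambda$-expander walk} is a Markov chain $X=(X_1,\dots,X_n)$ with $X_1$ uniform and with $\lambda$-expanders $G_1,\dots,G_{n-1}$ as its transition matrices.
\end{definition}

Set $K_i(x,y)=|V|G_i(x,y)-1$. Kernels act by $Kf(x)=\EE_yK(x,y)f(y)$, so $K_i$ acts as $G_i-J$. Thus $K_i1=K_i^*1=0$ and $\|K_i\|_{2\to2}\le\lambda$. The density of $X$ with respect to $U$ is
\[
\Lambda=\prod_{i=1}^{n-1}\big(1+K_i(U_i,U_{i+1})\big).
\]

\begin{definition}[Sticky walk]
For $p\ge2$ and $\lambda\in[0,1]$, the \emph{sticky walk} $S(n,p,\lambda)$ is the $\lambda$-expander walk on $V=\ZZ_p$ with every $G_i$ equal to $(1-\lambda)J+\lambda\,\Id$.
\end{definition}

Its kernel is $K(x,y)=\lambda(p\one_{x=y}-1)$. The kernel $|K|$ is symmetric and $\EE_y|K(x,y)|\le2\lambda$, so
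\begin{equation}\label{eq:abs}
\big\|\,|K|\,\big\|_{1\to1}\le2\lambda,\qquad \big\|\,|K|\,\big\|_{2\to2}\le2\lambda .
\end{equation}

Finally, let $\Phi(h)=h\ln h-h+1\ge0$. Claim~\ref{cl:phi} shows that for every $T\ge2$,
\begin{equation}\label{eq:phi}
(h-1)^2\le\frac{2T}{\ln T}\,\Phi(h)\quad(0\le h\le T),\qquad\qquad
h-1\le\frac{2}{\ln T}\,\Phi(h)\quad(h>T).
\end{equation}

\section{A Generalization of the Counting Statistic}

This section introduces the statistics and measures what they reveal. It involves only independent samples.

\begin{definition}[Additive statistic]
An \emph{additive statistic} is a sequence $g=(g_1,\dots,g_n)$ of maps from $V$ to an abelian group. For $A\subseteq[n]$ put $S_A=\sum_{i\in A}g_i(U_i)$, and define
\[
\Delta(X,g)=\TVD\Big(\sum_{i=1}^ng_i(X_i),\ S_{[n]}\Big),\qquad d(g)=\max_i|g_i(V)|.
\]
For positive integers $k,W$, we say that $g$ has \emph{type $(k,W)$} if every $g_i$ takes values in $\{0,\dots,W\}^k\subseteq\ZZ^k$. We then write $L=k(4+\ln(kW))$. We say that $g$ is \emph{$p$-balanced} if every $g_i(x)$ depends only on $\mathrm{val}(x)$, for some labeling $\mathrm{val}:V\to\ZZ_p$ that uses all labels equally often.
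\end{definition}

Every statistic on $V=\ZZ_p$ is $p$-balanced.

\begin{definition}[Probability ratios]
For $i\in A$, $x\in V$ and $s$ in the support of $S_A$, let
\[
h_i^A(x;s)=\frac{\Pr[S_A=s\mid U_i=x]}{\Pr[S_A=s]},\qquad u_i^A(x;s)=h_i^A(x;s)-1.
\]
We write $h_i^A$ and $u_i^A$ for the random functions on $V$ obtained by setting $s=S_A$. Define
\[
\kappa(g)=\max_{A\subseteq[n]}\ \EE\Big[\Big(\sum_{i\in A}\|u_i^A\|^2\Big)^{1/2}\Big],\qquad
\eta(g)=\max_{A\subseteq[n]}\ \sum_{i\in A}\MI(U_i;S_A).
\]
\end{definition}

By Bayes' rule, $h_i^A$ is the conditional density of $U_i$ given $S_A$. It is constant on each level set of $g_i$. The definitions also give
\begin{equation}\label{eq:ratio}
\EE\,h_i^A(x)=1\quad\text{for every }x,\qquad\qquad \MI(U_i;S_A)=\EE\,\EE_x\Phi\big(h_i^A(x)\big).
\end{equation}

\begin{lemma}\label{lem:balanced}
If $g$ is $p$-balanced, then $\kappa(g)^2\le2p\,\eta(g)/\ln p$.
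\end{lemma}
\begin{proof}
The density $h_i^A$ is constant on level sets of measure at least $1/p$, so $h_i^A\le p$. Apply Jensen's inequality, then \eqref{eq:phi} with $T=p$, and then \eqref{eq:ratio}.
\end{proof}

The entropy of a sum may grow with $n$. The next lemma shows that the total information it gives about individual summands stays bounded.

\begin{lemma}\label{lem:type}
If $g$ has type $(k,W)$, then $\eta(g)\le4L$. If moreover $k=1$, then $\kappa(g)\le12\sqrt W$.
\end{lemma}
\begin{proof}
Fix $A$, and let $\Sigma$ be the covariance matrix of $S_A$. Claim~\ref{cl:split} gives a partition $A=A_1\sqcup A_2$ such that every atom of $S_{A_1}$ and of $S_{A_2}$ has probability at most
\[
\rho=(8k^2W)^k\det(\Sigma+\Id)^{-1/2}.
\]
In particular $\Ent(S_{A_2})\ge\ln(1/\rho)$. Adding an independent uniform point of $[0,1)^k$ to $S_A$ gives a vector with differential entropy $\Ent(S_A)$ and covariance $\Sigma+\Id/12$. Gaussians maximize entropy for a given covariance, so $\Ent(S_A)\le\frac12\ln\det(2\pi e(\Sigma+\Id))$. Since the $U_i$ are independent,
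\[
\sum_{i\in A_1}\MI(U_i;S_A)\le\MI\big((U_i)_{i\in A_1};S_A\big)=\Ent(S_A)-\Ent(S_{A_2})\le k\ln(34k^2W)\le2L.
\]
The same holds with $A_1$ and $A_2$ exchanged. This proves the first assertion.

Now let $k=1$ and $P(s)=\Pr[S_A=s]$. The variable $f=\Pr[S_A=s\mid(U_i)_{i\in A_1}]$ lies in $[0,\rho]$ and has mean $P(s)$. For $i\in A_1$, its projection onto the mean-zero functions of $U_i$ is $P(s)u_i^A(U_i;s)$. These subspaces are orthogonal, so Bessel's inequality gives
\[
P(s)^2\sum_{i\in A_1}\|u_i^A(\cdot\,;s)\|^2\le\EE f^2\le\rho P(s).
\]
Add the same inequality for $A_2$, take square roots and sum over $s$:
\begin{equation}\label{eq:bessel}
\EE\Big[\Big(\sum_{i\in A}\|u_i^A\|^2\Big)^{1/2}\Big]\le\sqrt{2\rho}\,\sum_s\sqrt{P(s)}.
\end{equation}
Put $\tau=\sqrt{\Sigma+1}$ and $w(s)=1+(s-\EE S_A)^2/\tau^2$. By Cauchy--Schwarz,
\[
\Big(\sum_s\sqrt{P(s)}\Big)^2\le\EE w(S_A)\sum_{s\in\ZZ}\frac1{w(s)}\le2(1+\pi\tau)\le9\tau.
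\]
As $\rho=8W/\tau$, the right side of \eqref{eq:bessel} is at most $12\sqrt W$.
\end{proof}

To pass from these quantities to the walk, we use the identity
\begin{equation}\label{eq:tvd}
2\Delta(X,g)=\EE\big|\EE[\Lambda-1\mid S_{[n]}]\big|.
\end{equation}
The next section estimates this conditional expectation.

\section{Expectation of the Walk Density Given the Sum}

\begin{definition}[One-interval terms]
For an interval $C=\{i,\dots,i+r\}\subseteq[n]$ with $r\ge1$, let
\[
K_C=\prod_{t=i}^{i+r-1}K_t(U_t,U_{t+1}).
\]
For a family $\cB$ of disjoint intervals, write $S_\cB=\sum_{C\in\cB}S_C$. Define
\[
\delta_r=\max_\cB\ \EE\Big|\EE\Big[\sum_{C\in\cB}K_C\ \Big|\ S_\cB\Big]\Big|,
\]
where $\cB$ ranges over the families, possibly empty, of disjoint intervals with $r+1$ points each.
\end{definition}

We repeatedly use Jensen's inequality in the following form: conditioning on more variables cannot decrease the $L^1$ norm of a conditional expectation.

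\begin{lemma}[Reduction to one interval]\label{lem:reduce}
If $\theta\ge0$ and $\delta_r\le\theta^r$ for every $r\ge1$, then $\Delta(X,g)\le32\theta$.
\end{lemma}
\begin{proof}
We may assume that $\theta<1/32$.

\emph{The first coloring.} Expand the product $\Lambda$ and group the chosen edges of the path $[n]$ into connected components. This gives $\Lambda=\sum_\cB\prod_{C\in\cB}K_C$, where $\cB$ ranges over all families of disjoint intervals with at least two points each.

Choose a uniformly random word in $\{\mathsf a,\mathsf b,\mathsf c\}^n$. Let $\cC$ be the family of intervals on which it reads $\mathsf a\,\mathsf b^{r-1}\mathsf c$ for some $r\ge1$. Distinct members of $\cC$ are disjoint. A fixed family $\cB$ as above is contained in $\cC$ with probability $\prod_{C\in\cB}3^{-|C|}$. With $Z_C=3^{|C|}K_C$ we therefore have
\[
\Lambda=\EE_\cC\prod_{C\in\cC}(1+Z_C).
\]
By \eqref{eq:tvd} and the triangle inequality, it suffices to treat one fixed $\cC$.

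For every subfamily $\cB\subseteq\cC$ we have
\begin{equation}\label{eq:delta}
\EE\Big|\EE\Big[\sum_{C\in\cB}Z_C\ \Big|\ S_\cB\Big]\Big|\le\sum_{r\ge1}3^{r+1}\delta_r\le\frac{9\theta}{1-3\theta}=:\delta.
\end{equation}
To see this, split $\cB$ according to length and condition on the sums over the resulting parts, which involve disjoint sets of coordinates.

\emph{The second coloring.} Write $\prod_{C\in\cC}(1+Z_C)-1=\sum_{j\ge1}e_j$, where $e_j$ is the $j$th elementary symmetric polynomial in the $Z_C$. Give each member of $\cC$ an independent uniform color in $[j]$, and let $\cB_1,\dots,\cB_j$ be the color classes. A given set of $j$ intervals receives distinct colors with probability $j!/j^j$. Hence
\[
e_j=\frac{j^j}{j!}\ \EE_{\text{colors}}\prod_{a=1}^j\ \sum_{C\in\cB_a}Z_C .
\]
Fix the colors. Condition on $S_{\cB_1},\dots,S_{\cB_j}$ and on the sum over the coordinates not covered by $\cC$. Together these determine $S_{[n]}$. Different classes involve disjoint sets of independent coordinates. So the conditional expectation of the product is the product of the independent variables $\EE[\sum_{C\in\cB_a}Z_C\mid S_{\cB_a}]$. By \eqref{eq:delta},
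\[
\EE\big|\EE[e_j\mid S_{[n]}]\big|\le\frac{j^j}{j!}\,\delta^j\le e^{j-1}\delta^j.
\]
Since $\theta<1/32$ we have $e\delta<1$, and summing over $j$ gives
\[
\Delta(X,g)\le\frac{\delta}{2(1-e\delta)}=\frac{9\theta/2}{1-(3+9e)\theta}\le32\theta.\qedhere
\]
\end{proof}

We now express the one-interval terms through probability ratios. Fix $r$ and a family attaining $\delta_r$. Let $A$ be its set of left endpoints. The sets $A+t$, for $0\le t\le r$, are disjoint. For $i\in A$ abbreviate $h_{i+t}=h_{i+t}^{A+t}$ and $u_{i+t}=h_{i+t}-1$. The collections $(h_{i+t})_{i\in A}$ for different $t$ are independent.

If $r=1$, condition on $S_A$ and on $(U_{i+1})_{i\in A}$. Since $K_i^*1=0$, we get
\begin{equation}\label{eq:short}
\delta_1\le\EE\Big|\sum_{i\in A}(K_i^*u_i)(U_{i+1})\Big|.
\end{equation}
If $r\ge2$, condition on $S_A,S_{A+1},\dots,S_{A+r}$. For each $i\in A$, the variables $U_i,\dots,U_{i+r}$ are then independent with densities $h_i,\dots,h_{i+r}$. The kernels and their adjoints annihilate constants, so we may subtract $1$ from the two outer densities. This gives
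\begin{equation}\label{eq:long}
\delta_r\le\sum_{i\in A}\EE|R_i|,\qquad
R_i=\big\langle u_i,\ K_i\,h_{i+1}\,K_{i+1}\cdots h_{i+r-1}\,K_{i+r-1}\,u_{i+r}\big\rangle,
\end{equation}
where the inner densities act by multiplication.

\begin{lemma}[Expanders]\label{lem:exp}
For every $\lambda$-expander walk, $\delta_1\le\lambda\kappa(g)$, and $\delta_r\le\lambda^r\kappa(g)^2d(g)^{(r-2)/2}$ for $r\ge2$.
\end{lemma}
\begin{proof}
Given $S_A$, the terms in \eqref{eq:short} are independent, with mean zero and variance at most $\lambda^2\|u_i\|^2$. Thus $\delta_1\le\lambda\,\EE[(\sum_i\|u_i\|^2)^{1/2}]\le\lambda\kappa(g)$.

Let $r\ge2$, and let $h$ be one of the inner densities in \eqref{eq:long}. It is constant on the parts $V_1,V_2,\dots$ of a fixed partition of $V$ into at most $d(g)$ sets. For fixed functions $f,f'$, equation \eqref{eq:ratio} and $h\ge0$ give
\[
\EE\|hf\|\le\sum_b\|\one_{V_b}f\|\le\sqrt{d(g)}\,\|f\|,\qquad
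\EE|\langle f',hf\rangle|\le\langle|f'|,|f|\rangle\le\|f'\|\,\|f\|.
\]
Condition on $S_A$ and $S_{A+r}$, and average over the independent inner densities one at a time. Use the second inequality for $h_{i+1}$, with $f'=K_i^*u_i$. Use the first for $h_{i+2},\dots,h_{i+r-1}$. Each of the $r$ kernels contributes a factor $\lambda$, so
\[
\EE\big[\,|R_i|\ \big|\ S_A,S_{A+r}\big]\le\lambda^rd(g)^{(r-2)/2}\,\|u_i\|\,\|u_{i+r}\|.
\]
By Cauchy--Schwarz and the independence of $S_A$ and $S_{A+r}$, we have $\EE\sum_{i\in A}\|u_i\|\|u_{i+r}\|\le\kappa(g)^2$.
\end{proof}

The sticky kernel is small on $L^1$ as well as on $L^2$. This allows a bound in which the alphabet does not appear.

\begin{lemma}[Sticky walks]\label{lem:sticky}
Let $D\ge\max\{\eta(g),4\}$. For the sticky walk, $\delta_r\le(10\lambda D/\ln D)^r$ for every $r\ge1$.
\end{lemma}
\begin{proof}
For $r=1$, put $T=\sqrt D$ and write $u_i=u_i'+u_i''$, where $u_i''=u_i\one_{h_i>T}$. By \eqref{eq:phi} and \eqref{eq:ratio},
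\[
\EE\sum_{i\in A}\|u_i'\|^2\le\frac{2TD}{\ln T},\qquad \EE\sum_{i\in A}\|u_i''\|_1\le\frac{2D}{\ln T}.
\]
Split the sum in \eqref{eq:short} accordingly. The function $K^*u_i'$ has mean zero because $K1=0$, so the variance argument of Lemma~\ref{lem:exp} applies to the first part. For the second part use the triangle inequality and \eqref{eq:abs}. Since $\ln D\le\sqrt D$,
\[
\delta_1\le\lambda\sqrt{\frac{2TD}{\ln T}}+\frac{4\lambda D}{\ln T}
=\frac{2\lambda D^{3/4}}{\sqrt{\ln D}}+\frac{8\lambda D}{\ln D}\le\frac{10\lambda D}{\ln D}.
\]

For $r\ge2$, let $v_i(x)=\EE|u_i(x)|$. This is the $\ell_1$ distance between the law of $S_A$ and its law given $U_i=x$. Pinsker's inequality gives $\|v_i\|^2\le2\MI(U_i;S_A)$. Define $v_{i+r}$ in the same way from $S_{A+r}$. Write $R_i$ as an average over $V^{r+1}$, take absolute values inside, and use independence and \eqref{eq:ratio}. By \eqref{eq:abs} and Cauchy--Schwarz,
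\[
\delta_r\le\sum_{i\in A}\langle v_i,|K|^rv_{i+r}\rangle\le(2\lambda)^r\sum_{i\in A}\|v_i\|\,\|v_{i+r}\|\le2D(2\lambda)^r,
\]
where $|K|^r$ is the operator power. Finally, $2D\le(5D/\ln D)^2\le(5D/\ln D)^r$.
\end{proof}

We now have all the estimates needed for the upper bounds.

\section{Upper Bounds for the Total Variation Distance}

\begin{theorem}[Arbitrary additive statistics]\label{thm:general}
For every $\lambda$-expander walk $X$ and every additive statistic $g$,
\[
\Delta(X,g)\le32\lambda\max\big\{\kappa(g),\sqrt{d(g)}\big\}.
\]
If $X$ is the sticky walk $S(n,p,\lambda)$, then also $\Delta(X,g)\le320\lambda D/\ln D$ for every $D\ge\max\{\eta(g),4\}$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:reduce} with Lemma~\ref{lem:exp} and with Lemma~\ref{lem:sticky}, respectively.
\end{proof}

\begin{example}[Equal weights]
Label $V$ with $d$ symbols of positive frequencies $f_b$, and let $g_i(x)$ be the basis vector of $\ZZ^d$ indexed by the label of $x$. Suppose $|A|=m$ and $S_A=(N_b)_b$. By symmetry, $h_i^A=N_b/(mf_b)$ on the vertices labeled $b$. Hence $\EE\sum_{i\in A}\|u_i^A\|^2=\sum_b(1-f_b)=d-1$, and $\Delta(X,g)\le32\lambda\sqrt d$. With the two labels ``zero'' and ``nonzero'', the distance studied in \cite{AU23} is at most $46\lambda$ for all $n$, $p$ and $\lambda$.
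\end{example}

\begin{theorem}[Weighted sums]\label{thm:upper}
Let $X$ be a $\lambda$-expander walk of any length, and let $g$ have type $(k,W)$.
\begin{enumerate}
\item[(a)] If $g$ is $p$-balanced, then $\Delta(X,g)\le91\lambda\sqrt{pL/\ln p}$.
\item[(b)] If $k=1$, then $\Delta(X,g)\le384\lambda\sqrt W$.
\item[(c)] If $X$ is the sticky walk $S(n,p,\lambda)$, then $\Delta(X,g)\le1280\lambda L/\ln L$.
\end{enumerate}
The same bounds hold, with $k=1$, if $g$ instead takes values in a finite abelian group of order $W$.
\end{theorem}
\begin{proof}
For (a), Lemmas~\ref{lem:balanced} and~\ref{lem:type} give $\kappa(g)^2\le8pL/\ln p$. Also
\[
d(g)\le\min\{p,e^L\}\le pL/\ln p.
\]
The last step is clear if $\ln p\le L$. Otherwise it holds because $e^x/x$ increases for $x\ge1$. Now apply Theorem~\ref{thm:general}. For (b), use $\kappa(g)\le12\sqrt W$ and $d(g)\le W+1$. For (c), take $D=4L$.

In a group of order $W$ we have $d(g)\le W$ and $\eta(g)\le\max_A\Ent(S_A)\le\ln W$. Inequality \eqref{eq:bessel} holds with $\rho=1$ for any partition, and gives $\kappa(g)\le\sqrt{2W}$. So the same arguments apply.
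\end{proof}

\section{Matching Lower Bounds}

We construct sums that record many steps of the walk, and then test the recorded transitions. We use the coin-weighing theorem of Lindstr\"om \cite{Lin65} and of Cantor and Mills \cite{CM66} in the following weak form. For every sufficiently large $r$ and every $m\le\frac14r\log_2r$, there is a matrix $M\in\{0,1\}^{r\times m}$ such that $y\mapsto My\in\ZZ^r$ is injective on $\{0,1\}^m$.

\begin{lemma}[Recording symbols]\label{lem:record}
There are absolute constants $c\in(0,1/4]$ and $L_0$ with the following property. Suppose $L\ge L_0$, and let $a,m$ be integers with $2\le a\le L$ and $1\le m\le cL/\ln a$. Then there are maps $f_1,\dots,f_m:\{0,\dots,a-1\}\to\{0,\dots,W\}^k$ such that $\sum_if_i(y_i)$ determines $(y_1,\dots,y_m)$.
\end{lemma}
\begin{proof}
Write each symbol with $b=\lceil\log_2a\rceil$ bits. If $W\ge k$, the $k$ coordinates offer $k\lfloor\log_2(W+1)\rfloor\gtrsim L$ binary places. For small $c$ we can give each of the $mb$ bits its own place.

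If $W<k$, then $L\le k(4+2\ln k)$, so $k$ is large and $b\lesssim\ln k$. Take $b$ disjoint blocks of $r=\lfloor k/b\rfloor$ coordinates. In block $t$, apply a coin-weighing matrix to the vector of $t$th bits of $y_1,\dots,y_m$. This is possible for small $c$, because $r\log_2r\gtrsim L/\ln a$. The resulting $f_i$ take values in $\{0,1\}^k$.
\end{proof}

\begin{theorem}[The sticky walk]\label{thm:sticky}
For all integers $p\ge2$ and $k,W\ge1$, and all $\lambda\in[0,1]$,
\[
\sup_{n}\ \max_{g\text{ of type }(k,W)}\Delta\big(S(n,p,\lambda),g\big)\asymp
\min\left\{1,\ \lambda\sqrt{\frac{pL}{\ln p}},\ \frac{\lambda L}{\ln L}\right\}.
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a) and (c). For the lower bound, enlarge $L_0$ so that $cL/\ln L\ge2$ whenever $L\ge L_0$.

\emph{Case 1: $L<L_0$.} Take $n=2$, and use one coordinate to count the visits to a set of $\lfloor p/2\rfloor$ states. This set has measure $\alpha\in[1/3,1/2]$. The count equals $1$ with probability $2\alpha(1-\alpha)$ for independent samples, and with $1-\lambda$ times that probability for the walk. So $\Delta\ge4\lambda/9\gtrsim\lambda L/\ln L$.

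\emph{Case 2: $L\ge L_0$ and $p\le L/\ln L$.} By Lemma~\ref{lem:record}, some statistic determines the whole walk of length $n=\lfloor cL/\ln p\rfloor$. The number of indices $i$ with $X_i=X_{i+1}$ has law $\mathrm{Bin}\big(n-1,\frac1p+\lambda(1-\frac1p)\big)$. For independent samples it has law $\mathrm{Bin}(n-1,\frac1p)$. Since $n-1\gtrsim L/\ln p\ge p$, Claim~\ref{cl:bin} gives
\[
\Delta\gtrsim\min\big\{1,\ \lambda(n-1),\ \lambda\sqrt{(n-1)p}\big\}\gtrsim\min\big\{1,\ \lambda\sqrt{pL/\ln p}\big\}.
\]

\emph{Case 3: $L\ge L_0$ and $p>L/\ln L$.} Divide the states into $a=\lceil L/\ln L\rceil\le p$ classes, each of measure at most $2/a$. By Lemma~\ref{lem:record}, some statistic determines the classes of all $n=\lfloor cL/\ln L\rfloor\le a/4$ samples. Let $E$ be the event that no two consecutive samples lie in the same class. A union bound gives $\Pr[U\in E]\ge1/2$. Every step of a path in $E$ changes the state, so $\Pr[X\in E]=(1-\lambda)^{n-1}\Pr[U\in E]$. Therefore
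\[
\Delta\ge\tfrac12\big(1-(1-\lambda)^{n-1}\big)\gtrsim\min\{1,\ \lambda L/\ln L\}.\qedhere
\]
\end{proof}

For large alphabets, a weighted form of the Paley sum graph is much easier to detect than the sticky walk.

\begin{theorem}[General expanders]\label{thm:expander}
Let $p\ge2$ and $k,W\ge1$ be integers with $k=1$ or $p\le W+1$. Let $\lambda\in[0,1]$ and $q=\min\{p,W+1\}$. The supremum of $\Delta(X,g)$, over all $\lambda$-expander walks $X$ and all $p$-balanced statistics $g$ of type $(k,W)$, is
\[
\asymp\min\left\{1,\ \lambda\sqrt{\frac{qL}{\ln q}}\right\}.
\]
The lower bound is attained with a single symmetric transition matrix on $p$ states.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a) if $p\le W+1$. Otherwise $k=1$ and $qL/\ln q\asymp W$, so it is Theorem~\ref{thm:upper}(b).

For the lower bound, note that $q/\ln q\lesssim p/\ln p$. If $q\le13$, then $\sqrt{qL/\ln q}\lesssim\sqrt L\le L/\ln L$. If $W<k$, then $q\le k$ and $L\asymp k\ln k$, so $\sqrt{qL/\ln q}\lesssim k\lesssim L/\ln L$. In both cases Theorem~\ref{thm:sticky} suffices. Assume from now on that $q\ge14$ and $W\ge k$.

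\emph{The graph.} Let $\ell$ be the largest prime not exceeding $\min\{p,(W-1)/4\}$. Then $\ell\ge3$, and $\ell\asymp q$ by Bertrand's postulate. Let $\chi$ be the quadratic character modulo $\ell$. Choose a map $\gamma:\ZZ_p\to\{0,\dots,\ell-1\}\cup\{2\ell\}$ that takes each of the values $0,\dots,\ell-1$ exactly $\lfloor p/\ell\rfloor$ times. Call $x$ \emph{active} if $\gamma(x)<\ell$. At least half of the states are active. Put
\[
\sigma(x,y)=\begin{cases}\chi\big(\gamma(x)+\gamma(y)\big),&\text{if $x$ and $y$ are active,}\\0,&\text{otherwise.}\end{cases}
\]
Both states are active exactly when $\gamma(x)+\gamma(y)<2\ell$, so this integer sum determines $\sigma(x,y)$. The matrix $(\chi(a+b))_{a,b\in\ZZ_\ell}$ has zero row sums. Its operator norm is $\sqrt\ell$, the modulus of a quadratic Gauss sum. So the matrix $\sigma$ has zero row sums and norm $\lfloor p/\ell\rfloor\sqrt\ell\le p/\sqrt\ell$. With $\varepsilon=\min\{1,\lambda\sqrt\ell\}$, it follows that
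\[
G(x,y)=\frac{1+\varepsilon\sigma(x,y)}{p}
\]
is a symmetric $\lambda$-expander.

\emph{The statistic.} Let $B=4\ell+1\le W$, $m=k\lfloor\log_BW\rfloor$ and $n=m+1$. Since $W\ge k$, we have $m\gtrsim L/\ln q$. Store the $m$ integers $\gamma(x_i)+\gamma(x_{i+1})\in[0,B-1]$ as base-$B$ digits, with $\lfloor\log_BW\rfloor$ digits in each of the $k$ coordinates. Collecting the terms that contain each $x_i$ writes this vector as $\sum_ig_i(x_i)$. All terms are nonnegative and every coordinate of the total is less than $W$, so $g$ has type $(k,W)$. The sum determines every $\sigma_i=\sigma(x_i,x_{i+1})$.

\emph{The distance.} For independent samples, condition on which of them are active. The residues $\gamma(U_i)+\gamma(U_{i+1})\bmod\ell$, over the steps with both ends active, are then independent and uniform. Consequently, given the set $F=\{i:\sigma_i\ne0\}$, the signs $(\sigma_i)_{i\in F}$ are independent and unbiased. Also $\EE|F|\ge m\cdot\frac14\cdot\frac23=m/6$.

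The walk has density $\prod_i(1+\varepsilon\sigma_i)$. So under the walk $F$ has the same law, and given $F$ the signs are independent with mean $\varepsilon$. Apply Claim~\ref{cl:bin} to the number of positive signs, for each value of $F$:
\[
\Delta\gtrsim\EE\min\big\{1,\varepsilon\sqrt{|F|}\big\}\ge\frac{\EE|F|}{m}\min\big\{1,\varepsilon\sqrt m\big\}\ge\frac16\min\big\{1,\lambda\sqrt{\ell m}\big\}.
\]
Since $\ell m\gtrsim qL/\ln q$, the theorem follows.
\end{proof}

\section{Proof Strengths and Limitations}

The upper bounds need no symmetry between time steps and no restriction on $\lambda$ or $n$. Apart from those stated for the sticky walk, they allow directed expanders that change at every step. Theorem~\ref{thm:upper}(a) and the proof of Theorem~\ref{thm:sticky} show that, for $p$-balanced statistics with $p\le L/\ln L$, the sticky walk is a worst expander up to a constant factor. By Theorem~\ref{thm:expander}, this can fail for larger alphabets.

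The lower bounds concern the worst length and the worst statistic of a given type. A particular statistic may be fooled much better. For general expanders with $k\ge2$ and $p>\max\{W+1,L/\ln L\}$, we do not claim matching bounds. We have not optimized the absolute constants. Commutativity is used in Lemma~\ref{lem:reduce}, where the total is reassembled from sums over interleaved sets of times, so the argument does not cover products in nonabelian groups.

\appendix
\section{Appendix: Technical Lemmas}

\begin{claim}\label{cl:phi}
The inequalities \eqref{eq:phi} hold for every $T\ge2$.
\end{claim}
\begin{proof}
For $h\ge1$, concavity of the logarithm gives $\Phi(h)=\int_1^h\ln x\,dx\ge\frac12(h-1)\ln h$. This proves the second inequality. For $h\ne1$, Taylor's formula gives
\[
\frac{\Phi(h)}{(h-1)^2}=\int_0^1\frac{1-t}{1+t(h-1)}\,dt,
\]
which decreases in $h$. For $h\le T$ it is therefore at least $\Phi(T)/(T-1)^2\ge(\ln T)/(2T)$.
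\end{proof}

The next claim combines linear-algebraic rounding, as in \cite{BF81}, with Esseen's method for concentration functions \cite{Ess66}.

\begin{claim}\label{cl:split}
Let $(Y_i)_{i\in A}$ be finitely many independent vectors in $\{0,\dots,W\}^k$, and let $\Sigma$ be the covariance matrix of their sum. There is a partition $A=A_1\sqcup A_2$ such that, for $j=1,2$ and every $s\in\ZZ^k$,
\[
\Pr\Big[\sum_{i\in A_j}Y_i=s\Big]\le(8k^2W)^k\det(\Sigma+\Id)^{-1/2}.
\]
\end{claim}
\begin{proof}
Let $\Sigma_i\preceq kW^2\,\Id$ be the covariance of $Y_i$. The polytope $\{x\in[0,1]^A:\sum_ix_i\Sigma_i=\Sigma/2\}$ is nonempty, and it is cut from the cube by at most $k^2$ equations. So a vertex $x$ has at most $k^2$ fractional coordinates. Put $A_1=\{i:x_i=1\}$ and $A_2=A\setminus A_1$. For $j=1,2$, the covariance $\Sigma'$ of $Z=\sum_{i\in A_j}Y_i$ satisfies
\[
\Sigma'\succeq\tfrac12\Sigma-k^3W^2\,\Id .
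\]

Put $a=1/(k^2W)$ and let $t\in[-a,a]^k$. If $Y_i'$ is an independent copy of $Y_i$, then $|t\cdot(Y_i-Y_i')|\le1$. As $\cos y\le1-y^2/4$ for $|y|\le1$,
\[
\big|\EE e^{\mathrm i\,t\cdot Y_i}\big|^2=\EE\cos\big(t\cdot(Y_i-Y_i')\big)\le1-\tfrac12t^\top\Sigma_it.
\]
We have $t^\top t\le1/(k^3W^2)\le1$, so $t^\top\Sigma't\ge\frac12t^\top(\Sigma+\Id)t-\frac32$. The characteristic function $\varphi$ of $Z$ therefore satisfies
\[
|\varphi(t)|\le e^{-t^\top\Sigma't/4}\le e^{3/8}e^{-t^\top(\Sigma+\Id)t/8}.
\]
Let $\xi$ be the difference of two independent uniform points of $[0,a]^k$. Its density is at most $a^{-k}$ and vanishes outside $[-a,a]^k$. Its characteristic function $\psi$ is nonnegative, with $\psi(0)=1$. Hence
\[
\Pr[Z=s]\le\EE\psi(Z-s)\le\EE|\varphi(\xi)|\le e^{3/8}a^{-k}(8\pi)^{k/2}\det(\Sigma+\Id)^{-1/2}.
\]
The claim follows because $e^{3/8}\sqrt{8\pi}<8$.
\end{proof}

\begin{claim}\label{cl:bin}
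For $m\ge1$, $\alpha>0$ and $0\le\varepsilon\le1-\alpha$,
\[
\TVD\big(\mathrm{Bin}(m,\alpha),\mathrm{Bin}(m,\alpha+\varepsilon)\big)\gtrsim\min\big\{1,\ m\varepsilon,\ \varepsilon\sqrt{m/\alpha}\big\}.
\]
\end{claim}
\begin{proof}
Assume $\varepsilon>0$. Let $t=\min\{1,(2m\alpha)^{-1/2},(2m\varepsilon)^{-1}\}$, and put $z_\beta=1-\beta+\beta e^{\mathrm it}$ for $\beta\in[0,1]$. Then
\[
1\ge|z_\beta|^2\ge1-\beta(1-\beta)t^2\ge\tfrac34,\qquad |z_\alpha^m|^2\ge1-m\alpha t^2\ge\tfrac12.
\]
Also $\frac{d}{d\beta}\arg z_\beta=\sin t/|z_\beta|^2\in[t/2,2t]$. So the angle between $z_\alpha^m$ and $z_{\alpha+\varepsilon}^m$ lies in $[m\varepsilon t/2,1]$. These two numbers are the characteristic functions of the two laws at $t$. Thus
\[
2\,\TVD\ge|z_\alpha^m-z_{\alpha+\varepsilon}^m|\ge2^{-1/2}\sin(m\varepsilon t/2)\gtrsim m\varepsilon t,
\]
and $m\varepsilon t=\min\{m\varepsilon,\ \varepsilon\sqrt{m/(2\alpha)},\ 1/2\}$.
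\end{proof}

\end{document}
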